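# The limits of dichotomization invariance in discrete models of marginal independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The log-mean linear parameterization of Roverato (2013) represents by zero constraints the marginal independencies among the indicators of the non-baseline levels of discrete variables. We determine how far this property extends, for strictly positive distributions of arbitrarily many variables with the same $d+1$ levels. We add to those indicators any family of rules for dichotomizing one variable or the joint table of several, and consider all models defined by independencies between dichotomizations of disjoint sets of variables. If these models must be given by zero constraints in one smooth parameterization, no rule can be added. If linear constraints are allowed, there are exactly $2^d$ maximal families, each with an explicit parameterization. A family contained in none of them yields a model that is not a smooth manifold. If its rules are product sets, or include all non-baseline cells, then every singularity defined at the origin by integer polynomials occurs, up to a smooth factor. In the latter case, the usual chi-squared test can reject a true model with asymptotic probability arbitrarily close to one.

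## 1 Introduction

Models of marginal independence for contingency tables are unusually regular. Bi-directed graph models are smooth, and can be specified by multiplicative constraints on the Möbius parameter (Drton and Richardson, 2008; Drton, 2009a) or by zero constraints on the log-mean linear (LML) parameter (Roverato, Lupparelli and La Rocca, 2013). Building on Boege, Petrović and Sturmfels (2022), Ponce Carrión and Sullivant (2024) proved that every list of marginal independencies among discrete variables defines a smooth toric model. By contrast, combining marginal and conditional independencies can produce singularities (Bergsma and Rudas, 2002).

Roverato (2013) showed that this regularity survives a certain kind of collapsing. Fix a baseline level for each variable and form the indicators of the remaining levels. The bi-directed graph models for these indicators, called expanded graph models, are all given by zero constraints on one LML parameter. Several codings of the same variables can therefore be compared within one class of curved exponential families. However, some natural codings lie outside this class.

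**Example 1.1** (*Genotype codings*). A single-nucleotide polymorphism (SNP) has genotypes $WM$, $WW$ and $MM$, which we label $0$, $1$ and $2$. With baseline $0$, the indicators of levels $1$ and $2$ give the dominant and recessive codings studied by Roverato (2013). The overdominant coding is the indicator of the baseline itself. Models of epistasis dichotomize the joint table of two SNPs, for instance by recording whether both are $MM$ (Li and Reich, 2000). One would like to know which of these codings can be included in the same analysis, possibly after changing the parameterization.

We answer this question for variables with a common set of $d+1$ levels. Among the families of dichotomizations that contain the non-baseline indicators, exactly $2^d$ are maximal subject to the requirement that all their models, on any number of variables, be smooth (Theorem 4.1). Each maximal family has a parameterization in which all its models are linear. The LML parameterization is one of these. If zero constraints are required, the family of Roverato (2013) cannot be enlarged at all (Corollary 4.3).

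The transition is abrupt. The LML parameter linearizes all independencies among indicators of non-baseline cells of disjoint marginal tables. Adding any one further dichotomization to this family produces arbitrary singularities, located at the distributions of complete independence (Theorem 4.2).

Several ideas used here come from earlier work. The description of independence by cumulants is classical (Speed, 1983; Streitberg, 1990). Encoding polynomial equations by elementary constraints is the method of the universality theorems of Mnëv (1988) and Vakil (2006). It has been applied to Gaussian conditional independence (Boege, 2022) and to independence of unrestricted events together with equalities of probabilities (Ibeling et al., 2024). Classifying families of constraints by means of auxiliary variables follows the pattern of Schaefer (1978). Our contribution is the exact boundary between smooth and singular families when only marginal independence between disjoint sets of variables is available.

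Section 2 defines the models, and Section 3 constructs the $2^d$ parameterizations. Section 4 states the classification and the impossibility results. Section 5 applies them to genotype codings and to the deviance test, and Section 6 discusses their scope. All proofs are collected in Appendix A.

## 2 Marginal independence models for dichotomized tables

### 2.1 Rules and models

Fix $d\ge1$, and put $I=\{0,\dots,d\}$ and $J=I\setminus\{0\}$. For a finite set $V$, let $\Delta_V$ be the set of strictly positive distributions of $Y_V=(Y_v)_{v\in V}$ on $I^V$. An *independence point* is an element of $\Delta_V$ under which all the variables are mutually independent.

A *rule of order $r\geq 1$* is a set $R\subset I^r$ whose indicator depends on each of its $r$ arguments. We identify a rule with its complement, since the two define the same dichotomization. Throughout, a *family* is a set $\Gamma$ of rules containing
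$$\Gamma_0=\{\{j\}:j\in J\}.$$

**Definition 2.1.** A *$\Gamma$-variable* is an indicator $1\{(Y_{v_1},\dots,Y_{v_r})\in R\}$, with $R\in\Gamma$ and $v_1,\dots,v_r$ distinct. A *$\Gamma$-statement* has the form $X\perp\!\!\!\perp X'$, where $X$ and $X'$ are vectors of $\Gamma$-variables and no $Y_v$ enters both vectors. A *$\Gamma$-model* is the subset of $\Delta_V$ defined by a list of $\Gamma$-statements.

Every $\Gamma$-model contains all independence points. Since $Y_v$ is determined by its non-baseline indicators, the $\Gamma_0$-models include all ordinary marginal independence models and all expanded graph models.

A *smooth parameterization* is a diffeomorphism $\theta$ from $\Delta_V$ onto an open subset of a Euclidean space. A model is *linear* in $\theta$ if it is the preimage of a linear subspace. It is given by *zero constraints* if that subspace is a coordinate subspace. We call $\Gamma$ *linearizable* if, for every $V$, one smooth parameterization makes all $\Gamma$-models linear.

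A *rectangle* is a rule $S_1\times\dots\times S_r$ with nonempty proper subsets $S_i\subset I$. Every rule of order one is a rectangle. The *sides* of $\Gamma$ are the factors of its rectangles of order at least two. These are unambiguous, because the complement of such a rectangle is not a rectangle.

### 2.2 Möbius parameters and dependence ratios

For $U\subseteq V$ and $j_U\in J^U$, the Möbius and LML parameters are
$$\mu^{j_U}=\operatorname{pr}(Y_U=j_U),\qquad \gamma^{j_U}=\sum_{D\subseteq U}(-1)^{|U\setminus D|}\log\mu^{j_D},$$
with $\mu^{j_\emptyset}=1$. The entries of either parameter with $U\ne\emptyset$ form a smooth parameterization.

A $\Gamma_0$-statement $X\perp\!\!\!\perp X'$ defines the model of the expanded graph that lacks exactly the edges between $X$ and $X'$. By Theorem 4.2 of Roverato (2013), every $\Gamma_0$-model is therefore given by zero constraints on $\gamma$.

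Products of entries of a binary vector span all functions of that vector. Hence $X\perp\!\!\!\perp X'$ holds if and only if
$$E(\varphi\psi)=E(\varphi)E(\psi)\tag{1}$$
for every product $\varphi$ of entries of $X$ and every product $\psi$ of entries of $X'$.

For nonconstant indicator functions $f_1,\dots,f_r$ of distinct variables, we write
$$[f_1\cdots f_r]=\frac{E(f_1\cdots f_r)}{E(f_1)\cdots E(f_r)}$$
for the dependence ratio (Ekholm, Smith and McDonald, 1995). For products of such indicators, (1) reads $[\varphi\psi]=[\varphi][\psi]$.

Dependence ratios provide coordinates as follows. For each $U$ with $|U|\ge2$ and each $v\in U$, choose indicators that, together with $1$, form a basis of the functions of $Y_v$. The choice may depend on $U$. The resulting ratios and the univariate margins are analytic coordinates on $\Delta_V$. Indeed, they arise from $\mu$ by a map that is block triangular with respect to inclusion of the sets $U$, with invertible linear diagonal blocks. The same holds if a tuple of variables is treated as one variable.

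## 3 Parameterizations for $2^d$ families of rules

**Definition 3.1.** For $N\subseteq J$, the family $\Gamma_N$ and the parameter $\theta_N$ are defined as follows.

(a) If $|N|\ne1$, then $\Gamma_N$ consists of the nonempty subsets of $N$ and of all cells $\{k_1\}\times\dots\times\{k_r\}$ with $r\ge1$ and $k_i\in J\setminus N$. Given $j_U$, put $Q=\{v\in U:j_v\in N\}$ and $D=U\setminus Q$, and set
$$\theta_N^{j_U}=\begin{cases}\log\operatorname{pr}(Y_D=j_D)&\text{if }Q=\emptyset,\\ \kappa\big((1\{Y_v=j_v\})_{v\in Q}\mid Y_D=j_D\big)&\text{if }Q\ne\emptyset.\end{cases}$$
Here $\kappa$ is the joint cumulant in the conditional distribution.

(b) If $N=\{\ell\}$, put $B_\ell=I\setminus\{\ell\}$ and $B_k=\{k\}$ for $k\in J\setminus\{\ell\}$. Then $\Gamma_N$ consists of all rectangles with factors among the $B_j$, and
$$\theta_N^{j_U}=\log\operatorname{pr}(Y_v\in B_{j_v}\text{ for all }v\in U).$$

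**Theorem 3.1.** *For every $N\subseteq J$ and every $V$, the entries of $\theta_N$ with $U\neq\emptyset$ form a smooth parameterization in which all $\Gamma_N$-models are linear.*

The two extreme cases are familiar. The parameter $\theta_\emptyset=\log\mu$ is an invertible linear transform of $\gamma$, and $\Gamma_\emptyset$ consists of all non-baseline cells. For $d\ge2$, the parameter $\theta_J$ consists of ordinary cumulants, and $\Gamma_J$ consists of all dichotomizations of a single variable.

**Example 3.1** (*Genotype codings, continued*). For SNPs there are four families.

| $N$ | Codings in $\Gamma_N$, up to complement |
|---|---|
| $\emptyset$ | conjunctions over loci of "is $WW$" and "is $MM$" |
| $\{1\}$ | conjunctions over loci of "carries $M$" and "is $MM$" |
| $\{2\}$ | conjunctions over loci of "carries $W$" and "is $WW$" |
| $\{1,2\}$ | the dominant, recessive and overdominant codings of one locus |

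In the two middle rows, $\theta_N$ is the logarithm of the cumulative distribution coordinates used by Ponce Carrión and Sullivant (2024).

## 4 Maximal families and singular models

Our main result is that Definition 3.1 exhausts the possibilities.

**Theorem 4.1.** *For a family $\Gamma\supseteq\Gamma_0$, the following are equivalent:*

*(i) $\Gamma\subseteq\Gamma_N$ for some $N\subseteq J$;*

*(ii) $\Gamma$ is linearizable;*

*(iii) for every $V$, every $\Gamma$-model is a $C^1$ submanifold of $\Delta_V$.*

*No $\Gamma_N$ contains another, so exactly $2^d$ families are maximal with these properties.*

Condition (iii) does not refer to a parameterization. When it fails, the obstruction lies in the model itself. The next example shows the mechanism.

**Example 4.1** (*Genotype codings, continued*). Take four SNPs. Put $a_v=1\{Y_v=2\}$, $t_1=1\{Y_1=1\}$ and $t_2=1\{Y_1=0\}$, and consider the statements
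$$(t_1,a_2)\perp\!\!\!\perp a_3,\qquad (t_2,a_3)\perp\!\!\!\perp a_2,$$
$$(a_1,a_1a_2)\perp\!\!\!\perp a_3a_4,\qquad (a_1a_2,a_1a_3)\perp\!\!\!\perp a_4.$$
Write $x=[a_1a_2]-1$ and $y=[a_1a_3]-1$.

The first two statements make $(a_2-Ea_2)(a_3-Ea_3)$ orthogonal to $1$, $t_1$ and $t_2$, and hence to $a_1=1-t_1-t_2$. Thus $[a_1a_2a_3]=1+x+y$. The last two give $[a_3a_4]=[a_1a_3a_4]=1+y$, and then
$$[a_1a_2a_3]=[a_1a_2a_3a_4]=(1+x)(1+y).$$
Therefore $xy=0$. The other nine equations determine nine further coordinates, so near an independence point the model consists of two crossing branches. The first pair of statements is linear in the cumulants and the second is linear in $\gamma$, but no smooth parameterization makes all four linear.

Interaction between additive and multiplicative constraints can produce much more than a crossing.

**Theorem 4.2.** *Let $\Gamma\supseteq\Gamma_0$ satisfy one of the following:*

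*(a) all its rules are rectangles, and it is contained in no $\Gamma_N$;*

*(b) it strictly contains $\Gamma_\emptyset$.*

*Let $Z\subseteq\mathbb R^n$ be the zero set of finitely many integer polynomials that vanish at the origin. Then there are a finite set $V$ and a $\Gamma$-model $M\subseteq\Delta_V$ such that every independence point is the origin of analytic local coordinates $(\xi,\eta,\zeta)\in\mathbb R^n\times\mathbb R^L\times\mathbb R^m$ in which*
$$M=\{\xi\in Z,\ \eta=0\}.$$

For zero constraints, the expanded graph theorem is already optimal.

**Corollary 4.3.** *Let $\Gamma\supseteq\Gamma_0$. There exists, for every $V$, a smooth parameterization giving all $\Gamma$-models by zero constraints if and only if $\Gamma=\Gamma_0$.*

Theorem 4.1 rests on Theorem 4.2(a) and on the following lemma, which explains why only conjunctions and their complements appear in Definition 3.1.

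**Lemma 4.4.** *If $\Gamma\supseteq\Gamma_0$ satisfies condition (iii) of Theorem 4.1, then each of its rules is, up to complement, a rectangle.*

## 5 Applications

### 5.1 Two-locus codings

Of the $512$ subsets of the $3\times3$ genotype table, $2$ have constant indicators and $12$ depend on only one locus. The rest form $249$ complementary pairs.

By Theorem 4.1, exactly $10$ of these rules can be added singly to the dominant and recessive codings while keeping every model smooth. Four lie in $\Gamma_\emptyset$, and three more lie in each of $\Gamma_{\{1\}}$ and $\Gamma_{\{2\}}$. If the overdominant coding is also included, none of the $249$ can be added.

### 5.2 The deviance test

The model search of Roverato (2013) compares deviances with chi-squared quantiles. By Theorem 3.1, this calibration is asymptotically valid for each model of each $\Gamma_N$. One additional rule can make it fail as badly as possible.

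**Corollary 5.1.** *Let $\Gamma$ strictly contain $\Gamma_\emptyset$, and let $\alpha,\varepsilon\in(0,1)$. There is a $\Gamma$-model $M$ with the following property. Consider the test that rejects $M$ when its deviance exceeds the $1-\alpha$ quantile of the chi-squared distribution on $\dim\Delta_V-\dim M$ degrees of freedom. Under multinomial sampling from any independence point, $M$ is true, yet the test rejects with probability greater than $1-\varepsilon$ for all sufficiently large sample sizes.*

## 6 Discussion

Roverato (2013) asked how to choose a baseline when no level is a natural candidate. For $d\ge2$, our results show that the choice can be avoided, and at what cost. The family $\Gamma_J$ treats all levels symmetrically, but it requires linear constraints in place of zero constraints. It is also the only maximal family containing the rule $\{0\}$. Once the baseline indicator is admitted, no dichotomization of a joint table can be added without creating singular models.

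The negative results concern the whole class of $\Gamma$-models, with a common set of levels and no bound on the number of variables. Individual models outside the $2^d$ families may be smooth, and we have not classified families for a fixed small number of variables. For a family that contains a non-rectangular rule and does not contain $\Gamma_\emptyset$, we have shown that a singular model exists, but have not determined in general which singularities occur.

## Appendix A: Proofs

### Proof of Theorem 3.1

Suppose first that $N=\{\ell\}$. The constant $1$ and the indicators of the $B_j$ form a basis of $\mathbb R^I$, so $\theta_N$ is a smooth parameterization. The intersection of two sets $B_j$ is empty or is one of them. Thus every nonzero product of indicators of rectangles in $\Gamma_N$ is again such an indicator. Each equation (1) is either trivial or, after taking logarithms, linear in $\theta_N$.

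Now let $|N|\ne1$. For $Q\neq\emptyset$, the moment–cumulant formula writes $\mu^{j_U}/\mu^{j_D}$ as a polynomial in the entries $\theta_N^{j_{D\cup H}}$ with $\emptyset\ne H\subseteq Q$. Hence the analytic map $\mu\mapsto\theta_N$ has an analytic left inverse. The dimensions agree, so $\theta_N$ is a smooth parameterization.

Consider a statement $X\perp\!\!\!\perp X'$. A nonzero product of entries of $X$ has the form $\sigma\prod_{v\in Q}t_v$. Here $\sigma$ is $1$ or the indicator of a cell with levels in $J\setminus N$, and $t_v=1\{Y_v\in T_v\}$ with $T_v\subseteq N$. The set $Q$ is disjoint from the variables of $\sigma$, since otherwise the product vanishes. Deleting any factors $t_v$ gives another product of entries of $X$. Let $\sigma'\prod_{v\in Q'}t_v$ be a product of the same kind for $X'$.

The equations (1) for these two products, and for all those obtained by deleting factors $t_v$, are equivalent to two conditions. The first is $E(\sigma\sigma')=E(\sigma)E(\sigma')$, which is linear in $\theta_N$. The second says that the law of $(t_v)_{v\in Q\cup Q'}$ given $\sigma\sigma'=1$ is the product of the law of $(t_v)_{v\in Q}$ given $\sigma=1$ and that of $(t_v)_{v\in Q'}$ given $\sigma'=1$.

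The law of a binary vector is determined by the joint cumulants of its subvectors. Writing $t_H=(t_v)_{v\in H}$, the second condition therefore says that, for every nonempty $H\subseteq Q\cup Q'$,
$$\kappa(t_H\mid\sigma\sigma'=1)=\begin{cases}\kappa(t_H\mid\sigma=1)&\text{if }H\subseteq Q,\\ \kappa(t_H\mid\sigma'=1)&\text{if }H\subseteq Q',\\ 0&\text{otherwise.}\end{cases}$$
Since $t_v=\sum_{j\in T_v}1\{Y_v=j\}$ and cumulants are multilinear, these equations are linear in $\theta_N$. ∎

### Proof of Lemma 4.4

Let $f$ be the indicator of a rule in $\Gamma$ of order $r\ge2$. Fix a nonempty proper subset $U$ of its arguments, and write $f(z,y)$ with $y\in I^U$. We claim that all nonconstant sections $f(z,\cdot)$ coincide.

Take disjoint tuples of variables $Y,Z,Z'$, of lengths $|U|$, $r-|U|$ and $r-|U|$, and one further variable $W$. Put $w=1\{W=1\}$. Let $M$ be the $\Gamma$-model in which each component of $Z$ and $Z'$ is independent of the vector of all other variables, and
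$$f(Z,Y)\perp\!\!\!\perp w,\qquad f(Z',Y)\perp\!\!\!\perp w.$$

Let $m,m'$ be the product laws of $Z,Z'$. Let $\mathcal F$ be the space of functions on $I^U$ modulo constants, and let $\phi(m)\in\mathcal F$ be the class of $\sum_z m(z)f(z,\cdot)$. Define $\chi\in\mathcal F^*$ by $\chi(g)=\operatorname{cov}(g(Y),w)$.

The map from the law of $(Y,W)$ to $\chi$ is a submersion, as one sees by varying that law with both margins fixed. Thus $(m,m',\chi)$ is part of a local coordinate system on the manifold defined by the independence of the components of $Z$ and $Z'$. In these coordinates, $M$ is given by
$$\chi(\phi(m))=\chi(\phi(m'))=0.\tag{2}$$

At an independence point, $\chi=0$. The tangent space of the manifold $M$ there contains all directions along $\{\chi=0\}$, and all directions in $\chi$ that annihilate $\phi(m)$ and $\phi(m')$. Differentiating (2) shows that these span it. Its dimension is constant on the connected set of independence points. Hence the rank of the pair $(\phi(m),\phi(m'))$ does not depend on $(m,m')$.

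Taking $m=m'$ shows that this rank is at most one. It is not zero, because $\phi(m)$ tends to the class of $f(z,\cdot)$ as $m$ tends to the point mass at $z$, and some section is nonconstant. So the vectors $\phi(m)$ are nonzero and collinear. By connectedness they lie on one open half-line, and so do the classes of all nonconstant sections. Two nonconstant indicators related by an increasing affine map are equal. This proves the claim.

Apply the claim with $U=\{i\}$. There is a nonempty proper set $S_i$ such that every section in argument $i$ is constant or equals $1_{S_i}$. Hence
$$f(y)=h(1_{S_1}(y_1),\dots,1_{S_r}(y_r))$$
for a nondecreasing Boolean function $h(x_1,\dots,x_r)$ that depends on every argument.

Now apply the claim with $U$ equal to the complement of $\{i\}$. The restrictions of $h$ to $x_i=0$ and $x_i=1$ differ, so one of them is constant. By monotonicity, either $x_i=0$ forces $h=0$, or $x_i=1$ forces $h=1$. The first alternative for one argument contradicts the second for any other. Thus the same alternative holds for all $i$, and $h$ is the conjunction or the disjunction of its arguments. ∎

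### Proof of Theorem 4.2

**Step 1: auxiliary variables.** Let $V\subseteq V'$, and write $P_V$ for the margin of $P\in\Delta_{V'}$. Call $\mathcal Z'\subseteq\Delta_{V'}$ a *free extension* of $\mathcal Z\subseteq\Delta_V$ if, near the independence points,
$$\mathcal Z'=\{P:P_V\in\mathcal Z,\ \Phi(P)=0\},$$
where $\Phi$ is analytic, vanishes at the independence points, and makes $P\mapsto(P_V,\Phi(P))$ a submersion.

A coordinate is *new* if it involves a variable outside $V$. The submersion condition says that the Jacobian of $\Phi$ in the new coordinates has full row rank. It holds whenever the equations $\Phi=0$ successively solve for distinct new coordinates.

Call $\mathcal Z$ *realizable* if some $\Gamma$-model is a free extension of it. We use three facts.

First, a set with a realizable free extension is realizable, because a composition of submersions is a submersion.

Second, a finite conjunction of realizable conditions on margins of $P$ is realizable. To see this, use disjoint sets of new variables for the different conditions. The Jacobian in the new coordinates is then block diagonal.

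Third, if $\Gamma$ contains a rectangle, we may use any rectangle obtained by deleting some of its factors. At each occurrence of the shorter rule, fill the missing arguments with fresh variables, and require each fresh variable to be independent of the vector of all others. Both sides of each equation (1) are multiplied by the same positive number. Each new dependence ratio equals the ratio with the fresh variables deleted, so the resulting model is a free extension of the original one. We call this operation *padding*.

**Step 2: an additive relation.** An indicator $1\{Y_v\in S\}$ is said to have *type $S$*. In case (a), we enlarge $\Gamma$ by padding, so that it contains all its sides and every side belongs to a rectangle of order two. In case (b), no padding is needed.

**Lemma A.1.** *There exist a rectangle $S\times S'\in\Gamma$ with $S,S'\in\Gamma$, a variable or tuple $Y_*$, nonconstant indicators $c\le s$ of $Y_*$, and an analytic function $\lambda\ge0$ of the law of $Y_*$, with the following properties. Let $b,b'$ have type $S'$ on two further variables.*

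*(i) The indicators $c$, $sb$ and $sb'$ are $\Gamma$-variables.*

*(ii) There is a realizable set $\mathcal A$ of laws of $Y_*$ and these two variables on which*
$$[cbb']=1+x+y-\lambda xy,\qquad x=[cb]-1,\quad y=[cb']-1.\tag{3}$$

*(iii) In coordinates that include $[cb]$ and $[cb']$, the equations of $\mathcal A$ successively solve for distinct dependence ratios, other than these two, that involve $b$ or $b'$.*

*Proof.* We show that one of two situations occurs.

- **(A)** The indicators $c\le s$ in (i) can be chosen so that $c=\beta_0+\sum_{i=1}^q\beta_it_i$. Here $q\ge2$, the coefficients $\beta_1,\dots,\beta_q$ are nonzero, and the $t_i$ are $\Gamma$-variables of $Y_*$ with $1,t_1,\dots,t_q$ linearly independent.
- **(B)** Two sides $S$ and $T$ satisfy $S\cup T=I$.

Consider case (b) of the theorem. Take $R\in\Gamma\setminus\Gamma_\emptyset$, and let $Y_*$ be a tuple of arguments for $R$. Expand $1_R$ in the basis formed by $1$ and the indicators of the non-baseline cells of the marginal tables. At least two cell indicators $\sigma_1,\dots,\sigma_q$ occur, since otherwise $R$ or its complement would be such a cell. Then (A) holds with $S=S'=\{1\}$, $c=s=\sigma_1$, $t_1=1_R$ and $t_i=\sigma_i$ for $i\ge2$.

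In case (a), $Y_*$ is one variable and $s=1\{Y_*\in S\}$. There are two immediate ways to obtain (A).

- Suppose that a side $S$, or its complement, is a subset of $J$ with at least two elements. Take $c=s$, and let the $t_i$ indicate those elements.
- Suppose that a rule $R\subseteq J$ with $|R|\ge2$ shares an element $j$ with a side $S$. Take $c=1\{Y_*=j\}$ and $t_1=1\{Y_*\in R\}$, and let the other $t_i$ indicate the elements of $R\setminus\{j\}$.

Assume that neither of these applies and that (B) fails. Then every side is $\{j\}$ or $I\setminus\{j\}$ with $j\in J$. Represent each rule of order one by a subset of $J$.

If $I\setminus\{\ell\}$ is a side, the failure of (B) excludes the sides $\{\ell\}$ and $I\setminus\{k\}$ with $k\ne\ell$. Every subset of $J$ with two elements meets $I\setminus\{\ell\}$, so all rules of order one are singletons. Hence $\Gamma\subseteq\Gamma_{\{\ell\}}$.

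Otherwise, let $N$ be the set of $j\in J$ for which $\{j\}$ is not a side. Every rule of order one is a singleton or a subset of $N$, so $\Gamma\subseteq\Gamma_N$. Both conclusions contradict hypothesis (a). Thus (A) or (B) holds.

*Situation (A).* Put $\lambda=0$, and define $\mathcal A$ by
$$(t_1,b)\perp\!\!\!\perp b',\qquad (t_i,b')\perp\!\!\!\perp b\quad(2\le i\le q).$$
Its equations are
$$[bb']=1,\quad [t_1b']=1,\quad [t_1bb']=[t_1b],\quad [t_ib]=1,\quad [t_ibb']=[t_ib']\quad(i\ge2).$$
Both $\{1,c,t_1\}$ and $\{1,c,t_2,\dots,t_q\}$ are linearly independent, which gives (iii). The equations make $(b-Eb)(b'-Eb')$ orthogonal to $1$ and to every $t_i$, and hence to $c$. Thus $[cbb']-[cb]-[cb']+1=0$, which is (3).

*Situation (B).* Put $e=1\{Y_*\in T\}$, $c=1-e$ and $\lambda=E(c)/E(e)$. Then $c\le s$. Define $\mathcal A$ by
$$[bb']=1,\qquad [ebb']=[eb][eb'].\tag{4}$$
Given $[bb']=1$, we have $[eh]-1=-\lambda([ch]-1)$ for $h\in\{b,b',bb'\}$. The second equation in (4) is then equivalent to (3), and (iii) follows.

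It remains to realize (4). Choose $T'$ with $T\times T'\in\Gamma$, reordering arguments if necessary. Take indicators $f$ of type $T$ and $g,g'$ of type $T'$ on three new variables, and impose
$$(e,b,b')\perp\!\!\!\perp g',\qquad (eg',b,b')\perp\!\!\!\perp fg,\qquad (eg,b)\perp\!\!\!\perp(fg',b').$$

The first statement determines seven coordinates, by $[g'h]=[h]$ for the nonempty products $h$ of $e,b,b'$. The second determines seven more, by $[fgh]=[fg][h]$ for the nonempty products $h$ of $eg',b,b'$.

The third statement has nine equations. One is $[bb']=1$, and four determine $[egb']$, $[egbb']$, $[fg'b]$ and $[fg'bb']$. The last four concern the ratios $[efgg'h]$ with $h\in\{1,b,b',bb'\}$, which the second statement has already determined. They reduce to
$$[eg][fg']=[fg],\qquad [egb][fg']=[fg][eb],$$
$$[eg][fg'b']=[fg][eb'],\qquad [egb][fg'b']=[fg][ebb'].$$
These are equivalent to
$$[fg]=[eg][fg'],\qquad [egb]=[eg][eb],\qquad [fg'b']=[fg'][eb'],$$
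together with the second equation in (4). All $21$ new coordinates that we have solved for are distinct. The model is therefore a free extension of $\mathcal A$. ∎

**Step 3: arithmetic.** Fix the objects of Lemma A.1. A *register* is a pair $(a,b)$ of indicators of types $S$ and $S'$, on two distinct variables outside $Y_*$. Its *value* is $[ab]-1$. Define
$$x\circ y=x+y+xy,\qquad x\oplus y=x+y-\lambda xy.$$

**Lemma A.2.** *The following relations among values of registers are realizable:*

*(i) $x=0$;*

*(ii) $x=y$, for registers on disjoint variables;*

*(iii) $z=x\circ y$;*

*(iv) $z=x\oplus y$;*

*(v) $z'=z+(1+\lambda)xy$.*

*In (iii)–(v) the registers need not be distinct.*

*Proof.* (i) This is the statement $a\perp\!\!\!\perp b$.

(ii) For indicators $p,q,q'$ on distinct variables, the statements $pq\perp\!\!\!\perp q'$ and $pq'\perp\!\!\!\perp q$ say that $[pq]=[pqq']=[pq']$. Let $(a_1,b_1)$ and $(a_2,b_2)$ be the given registers, and let $(a,b)$ be a new one. Four such pairs of statements give
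$$[a_1b_1]=[a_1b_1b]=[a_1b]=[a_1ab]=[ab]=[abb_2]=[ab_2]=[aa_2b_2]=[a_2b_2].$$
These equations determine the seven new coordinates in the middle and leave exactly $x=y$.

(iii) Take $a,a'$ of type $S$ and $b,b'$ of type $S'$ on four new variables. Using (ii), impose $[ab]=1+x$, $[a'b']=1+y$ and $[ab']=1+z$. Add the statements
$$a'\perp\!\!\!\perp b,\qquad ab\perp\!\!\!\perp a'b',\qquad ab'\perp\!\!\!\perp a'b.$$
They say that $[a'b]=1$ and $[ab][a'b']=[aa'bb']=[ab']$. Five new coordinates are determined, and the remaining equation is $1+z=(1+x)(1+y)$.

(iv) Take new $a,a',b,b'$ of the same types. Impose $\mathcal A$ and, using (ii) and (iii), the relations
$$[ab]=1+x,\qquad [ab']=1+y,\qquad (1+x)[a'b']=1+z.$$
Add the statements
$$(c,sb,sb')\perp\!\!\!\perp a,\qquad (ab,ab')\perp\!\!\!\perp c,\qquad (ab,ab')\perp\!\!\!\perp a',\qquad ab\perp\!\!\!\perp a'b'.$$
Since $cs=c$, the first three statements are equivalent to
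$$[ac]=1,\qquad [ash]=[sh],\qquad [ach]=[ch]=[ah]=[aa'h]\qquad(h\in\{b,b',bb'\}).$$
Either $c=s$, or $1,c,s$ are linearly independent. Thus the ratios $[ach]$ and $[ash]$ either coincide, along with their equations, or can be used as distinct coordinates.

We solve for new coordinates in this order:

1. $[ab]$, $[ab']$ and $[a'b']$;
2. $[cb]=1+x$ and $[cb']=1+y$;
3. the coordinates in Lemma A.1(iii);
4. $[abb']=[cbb']$;
5. $[ac]$, $[ach]$, $[ash]$ and $[aa'h]$.

Only the fourth statement remains. It says that $[aa'bb']=[ab][a'b']$, that is, $[cbb']=1+z$. By (3), this is $z=x\oplus y$.

(v) Take new registers with values $u,u',u''$, and impose
$$u'=u\circ x,\qquad z=u'\oplus y,\qquad u''=u\oplus y,\qquad z'=u''\circ x.$$
Near the independence points, the first three relations determine
$$u'=\frac{z-y}{1-\lambda y},\qquad u=\frac{u'-x}{1+x},\qquad u''=u\oplus y.$$
Direct expansion gives
$$\big((u\oplus y)\circ x\big)-\big((u\circ x)\oplus y\big)=(1+\lambda)xy.$$
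Hence the fourth relation reduces to (v). ∎

**Step 4: evaluating a polynomial.** Replacing the defining polynomials by the sum of their squares, we may write $Z=\{F=0\}$, where $F$ has integer coefficients and only terms of degree at least two.

Use the same $Y_*$ in every application of Lemma A.2, and rescale each value $x$ to $\hat x=(1+\lambda)x$. Relation (v) becomes
$$\hat z'=\hat z+\hat x\hat y.\tag{5}$$
Start with $n$ registers on disjoint variables, with rescaled values $\xi_1,\dots,\xi_n$, and add a register of value zero.

By (5), a new register can be made to hold the product of two earlier rescaled values. By solving (5) for $\hat z'$ or for $\hat z$, it can also hold an earlier value plus or minus such a product. Since $F$ is a signed sum of monomials of degree at least two, finitely many steps produce a register with rescaled value $F(\xi)$. Each step solves for one new coordinate. Setting the last register to zero shows that $\{F(\xi)=0\}$ is realizable.

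Thus some $\Gamma$-model equals $\{F(\xi)=0,\ \Phi=0\}$ near the independence points, with $\Phi$ as in Step 1. If $x_i$ is the value of the $i$th initial register, then $d\xi_i=(1+\lambda)\,dx_i$ at an independence point. These differentials are linearly independent, so $(\xi,\Phi)$ is a submersion there. Put $\eta=\Phi$ and complete $(\xi,\eta)$ to analytic local coordinates. ∎

### Proof of Theorem 4.1

Theorem 3.1 gives (i)⇒(ii), and (ii)⇒(iii) is immediate.

Assume (iii). By Lemma 4.4, all rules are rectangles. If (i) failed, Theorem 4.2(a) with $Z=\{\xi_1\xi_2=0\}$ would give a model whose tangent cone is not a linear space. This contradicts (iii).

Finally, suppose that $\Gamma_N\subseteq\Gamma_{N'}$. If $N=\{\ell\}$, then $I\setminus\{\ell\}$ is a side of $\Gamma_{N'}$, which forces $N'=N$. If $|N|\ne1$, every $\{k\}$ with $k\in J\setminus N$ is a side of $\Gamma_{N'}$, so $N'\subseteq N$. This settles the case $N=\emptyset$. If $|N|\ge2$, the rule $N$ belongs to $\Gamma_{N'}$ only when $N\subseteq N'$. ∎

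### Proof of Corollary 4.3

For $\Gamma_0$, the LML parameter has the required property, as recalled in Section 2.2.

Conversely, suppose that all $\Gamma$-models are given by zero constraints. The image of each model is then a nonempty open subset of a coordinate subspace. Distinct models of codimension one in a model $M_0$ correspond to distinct coordinate hyperplanes in the subspace of $M_0$. In particular, none of them contains the intersection of the others. We show that any rule $R\in\Gamma\setminus\Gamma_0$ violates this property.

If $R$ has order one, take $R\subseteq J$, so that $|R|\ge2$. The statements $1\{Y_1=j\}\perp\!\!\!\perp1\{Y_2=1\}$ for $j\in R$, and $1\{Y_1\in R\}\perp\!\!\!\perp1\{Y_2=1\}$, define distinct hypersurfaces. The last contains the intersection of the others.

If $R$ has higher order, Theorem 4.1 shows that it is a rectangle whose sides belong to $\Gamma_0$, up to complement. Let $a$ have the type of its first side, and let $b,b'$ have the type of its second. Use padding if necessary, and let $M_0$ impose only the independence of the padding variables. Within $M_0$, the statements
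$$ab\perp\!\!\!\perp b',\qquad ab'\perp\!\!\!\perp b,\qquad a\perp\!\!\!\perp b,\qquad a\perp\!\!\!\perp b'$$
define the distinct hypersurfaces $[abb']=[ab]$, $[abb']=[ab']$, $[ab]=1$ and $[ab']=1$. Again the last contains the intersection of the others. ∎

### Proof of Corollary 5.1

We use the following form of Chernoff's theorem (Drton, 2009b, Theorem 2.6, Lemma 3.3 and Remark 3.4). For a semialgebraic submodel of a regular exponential family, the deviance converges in distribution to the squared distance of a standard normal vector from the tangent cone at the true point. The distance is taken in coordinates where the Fisher information is the identity.

Apply Step 4 of the proof of Theorem 4.2(b) directly to
$$F=\xi_1^2+\dots+\xi_n^2-\xi_0^3.$$
This uses (5) $n+2$ times and requires no padding. Each use contributes a fixed number of components to $\Phi$, so $L=O(n)$.

The resulting model has smooth points of codimension $L+1$, where $\xi_0>0$. The test therefore uses at most $L+1$ degrees of freedom. By Chebyshev's inequality, its critical value is at most
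$$q_n=L+1+\sqrt{2(L+1)/\alpha}=L+O(\sqrt n).$$

Near an independence point, the model satisfies $\|(\xi_1,\dots,\xi_n)\|=|\xi_0|^{3/2}$. Its tangent cone thus lies in the subspace $\{d\eta=0,\ d\xi_1=\dots=d\xi_n=0\}$, of codimension $L+n$. The limiting deviance is consequently stochastically at least $\chi^2_{L+n}$.

As the sample size grows, the lower limit of the rejection probability is at least $\operatorname{pr}(\chi^2_{L+n}>q_n)$. This chi-squared variable has mean $L+n$ and variance $O(n)$, so the bound is $1-O(1/n)$. It exceeds $1-\varepsilon$ for large $n$. ∎

## References

Bergsma, W. P. and T. Rudas (2002). Marginal models for categorical data. *Annals of Statistics* 30, 140–159.

Boege, T. (2022). *The Gaussian Conditional Independence Inference Problem*. Ph.D. thesis, Otto von Guericke University Magdeburg.

Boege, T., S. Petrović and B. Sturmfels (2022). Marginal independence models. *Proceedings of ISSAC 2022*. arXiv:2112.10287.

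Drton, M. (2009a). Discrete chain graph models. *Bernoulli* 15, 736–753.

Drton, M. (2009b). Likelihood ratio tests and singularities. *Annals of Statistics* 37, 979–1012.

Drton, M. and T. S. Richardson (2008). Binary models for marginal independence. *Journal of the Royal Statistical Society, Series B* 70, 287–309.

Ekholm, A., P. W. F. Smith and J. W. McDonald (1995). Marginal regression analysis of a multivariate binary response. *Biometrika* 82, 847–854.

Ibeling, D., T. Icard, K. Mierzewski and M. Mossé (2024). Probing the quantitative–qualitative divide in probabilistic reasoning. *Annals of Pure and Applied Logic* 175.

Li, W. and J. Reich (2000). A complete enumeration and classification of two-locus disease models. *Human Heredity* 50, 334–349.

Mnëv, N. E. (1988). The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. *Lecture Notes in Mathematics* 1346, 527–543.

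Ponce Carrión, F. and S. Sullivant (2024). Marginal independence and partial set partitions. arXiv:2402.16292.

Roverato, A. (2013). Dichotomization invariant log-mean linear parameterization for discrete graphical models of marginal independence. arXiv:1302.4641.

Roverato, A., M. Lupparelli and L. La Rocca (2013). Log-mean linear models for binary data. *Biometrika* 100, 485–494.

Schaefer, T. J. (1978). The complexity of satisfiability problems. *Proceedings of STOC 1978*, 216–226.

Speed, T. P. (1983). Cumulants and partition lattices. *Australian Journal of Statistics* 25, 378–388.

Streitberg, B. (1990). Lancaster interactions revisited. *Annals of Statistics* 18, 1878–1885.

Vakil, R. (2006). Murphy's law in algebraic geometry: badly-behaved deformation spaces. *Inventiones Mathematicae* 164, 569–590.
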